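# The sharp threshold for optimal averaging of fitted density functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $M$ parametric densities of dimension at most $p$ are fitted by maximum likelihood and then mixed, with weights chosen from the same $n$ observations. Lin, Liao, Lu, You and Zou proved that their density model averaging (DMA) criterion asymptotically attains the smallest Kullback–Leibler loss $L_n$, provided that the approximation error of the best mixture exceeds $pMn^{-1/2}$ by a power of $n$. We determine how large $L_n$ has to be when the candidates have bounded ratios and $M\le n^{1/2}$. Under regularity conditions implied by theirs, DMA is asymptotically optimal as soon as $nL_n/(M+p)\to\infty$. The term $p$ cannot be dropped: in an example with three candidates, the DMA loss is asymptotically twice the optimal loss although $nL_n\to\infty$. We then study a corrected criterion, which keeps a separate Takeuchi term for each observation. Under further smoothness conditions and $p^2\log n=o(n)$, it is asymptotically optimal as soon as $nL_n/M\to\infty$. This threshold does not involve the model dimensions, and no choice of weights can improve on it in general.

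*Key words and phrases:* Asymptotic optimality, Density averaging, Kullback–Leibler loss, Oracle inequality, Takeuchi information criterion.

## 1. Introduction

When several density models describe different features of a sample, a mixture of the fitted densities can be better than any one of them. The usual justification for a choice of weights is asymptotic optimality: the loss at the chosen weights, divided by the smallest loss $L_n$ over all weights, tends to one in probability.

Lin, Liao, Lu, You and Zou (hereafter Lin et al.) established this property for their DMA criterion under the Kullback–Leibler (KL) loss. Let $\xi_n$ be the KL distance from the true density to the best mixture of the pseudo-true candidate densities. Their Theorems 1 and 2 require

$$\xi_n\ge c\,pM\,n^{-(1-\delta)/2}\quad\text{for some } c>0,\ 0<\delta<1. \tag{1.1}$$

Under (1.1), approximation error dominates estimation error, and the penalty plays no role in the optimality. The condition excludes correctly specified candidates. It also excludes the nonparametric situation in which the weights must balance bias against variance.

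Much smaller oracle losses can be handled in least squares regression. Following Hansen (2007), Zhang (2021) obtained optimality of Mallows averaging when $n$ times the oracle risk dominates $M^2$. Bellec (2018) and Peng (2025) proved oracle inequalities, and Peng (2026) showed that using affine estimators built from the same data does not change the minimax rate of convex aggregation. These arguments use the linearity of the candidates and the quadratic loss.

For densities, fast rates are known when the candidates are fixed or come from an independent sample. Yang (2000) is an early reference. For bounded dictionaries, Dalalyan and Sebbar (2017) obtained the remainder $(\log M/n)^{1/2}$, and $M\log M/n$ under a compatibility condition. Compton et al. (2026) removed boundedness assumptions for fixed dictionaries. For candidates fitted on the same sample, Yu, Zhang and Liang (2025) studied cross-validation averaging with a general loss, Yu, Li and Zhang (2026) averaged Lasso-type regression estimators, and Vassend (2026) proved convergence of an optimism-based weighting objective. We know of no earlier optimality result for mixtures of same-sample maximum likelihood densities whose threshold is free of the model dimensions.

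This paper gives such a result. All statements assume bounded ratios between the candidates, and in this summary $M\le n^{1/2}$.

1. Under regularity conditions implied by those of Lin et al., DMA has excess loss $O_p\{(M+p)/n\}$. Hence (1.1) can be replaced by $nL_n/(M+p)\to\infty$ (Theorem 1 and Corollary 1).
2. Under further smoothness conditions and $p^2\log n=o(n)$, a corrected criterion is optimal whenever $nL_n/M\to\infty$ (Theorem 2). The restrictions on $p$ and $M$ include every pair allowed by (1.1) with bounded $\xi_n$.
3. Both thresholds are sharp. No weight choice is always optimal when $nL_n$ is a constant multiple of $M$, and DMA can fail when $nL_n$ is any large constant multiple of $p$ (Theorem 3).

The corrected criterion is an approximate leave-one-out form of stacking (Smyth and Wolpert, 1999; Yao et al., 2018). The approximation goes back to Stone (1977); see also Konishi and Kitagawa (1996) and Yu, Zhang and Liang (2025). Our contribution is its analysis and the proof that a correction is needed.

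Section 2 sets out the framework. Section 3 gives the criteria and the theorems, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material that follows Section 5.

## 2. The framework of density averaging

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and density $g$, taking values in a set $\mathcal X$. Write $P\phi=\int\phi\,dP$ and $P_n\phi=n^{-1}\sum_i\phi(X_i)$.

The candidate densities are $f_m(x,\theta_m)$ with $\theta_m\in\mathbb R^{p_m}$, for $m=1,\dots,M$ and $M\ge2$. A fully specified density, with $p_m=0$, is allowed. Put $p=\max(1,p_1,\dots,p_M)$. The law $P$ and the candidates may depend on $n$. The constants $c$ and $C$ do not, but may change from line to line.

Let $\hat\theta_m$ be the maximum likelihood estimator and $\theta_{m0}$ the KL-minimizing parameter. Write
$$\hat f_m=f_m(\cdot,\hat\theta_m),\qquad F_m=f_m(\cdot,\theta_{m0}).$$
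A vector subscript denotes a linear combination, as in $\hat f_w=\sum_m w_m\hat f_m$. For $w$ in the unit simplex $\mathcal W$, define
$$\mathrm{KL}(w)=P\log(g/\hat f_w),\qquad L_n=\min_{w\in\mathcal W}\mathrm{KL}(w),\qquad \xi_n=\min_{w\in\mathcal W}P\log(g/F_w).$$
We assume that $\xi_n$ is finite. A weight vector $\hat w$ is *asymptotically optimal* if $\mathrm{KL}(\hat w)/L_n\to1$ in probability.

Let $u_m(x,\theta)$ and $I_m(x,\theta)$ be the gradient and Hessian of $\log f_m(x,\theta)$. When $\theta$ is omitted, it equals $\theta_{m0}$. Put $J_m=-PI_m$ and $K_m=Pu_mu_m'$. Their sample versions at $\hat\theta_m$ are $\hat J_m$ and $\hat K_m$. The Euclidean norm is $|\cdot|$, the $\ell_1$ norm is $|\cdot|_1$, and the $L^2(P)$ norm is $\|\cdot\|$. Finally, let
$$\psi_n=\min\{M/n,\ (\log M/n)^{1/2}\}.$$
This is of order $M/n$ when $M\le n^{1/2}$.

## 3. Estimation of the optimal weights

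### 3.1 Estimation

Define
$$\pi_m(x)=\frac{w_mF_m(x)}{F_w(x)},\qquad h_m(x)=u_m(x)'J_m^{-1}u_m(x),$$
and let $\hat\pi_m,\hat h_m$ be the same quantities with $\hat\theta_m,\hat J_m$ in place of $\theta_{m0},J_m$. Since $P_n\hat h_m=\operatorname{tr}(\hat J_m^{-1}\hat K_m)$, the criterion of Lin et al. is
$$C^{\rm DMA}(w)=-\sum_{i=1}^n\log\hat f_w(X_i)+\sum_{m=1}^M(P_n\hat\pi_m)(P_n\hat h_m). \tag{3.1}$$

The first-order optimism of the log-likelihood, their $\operatorname{tr}(\Sigma_{12})$, equals $\sum_mP(\pi_mh_m)$. Thus (3.1) replaces the mean of a product by the product of the means. The resulting error can be of order $p$. We avoid it by using
$$C^{\rm cor}(w)=-\sum_{i=1}^n\log\Big[\sum_{m=1}^Mw_m\hat f_m(X_i)\exp\{-\hat h_m(X_i)/n\}\Big]. \tag{3.2}$$
Let $\tilde w$ minimize (3.2) over $\mathcal W$.

**Remark 1.** The criterion (3.2) is convex in $w$ and needs one fit of each model. At a vertex of $\mathcal W$ it equals the Takeuchi information criterion, as does (3.1).

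### 3.2 Asymptotic properties

The first theorem uses three conditions.

**Condition (A.1).** There are convex sets $\mathcal N_m\ni\theta_{m0}$, a function $b>0$ and a constant $B\ge2$ such that $b(x)\le f_m(x,\theta)\le Bb(x)$ for all $m$, $x\in\mathcal X$ and $\theta\in\mathcal N_m$. Also, $\log f_m(x,\cdot)$ is twice continuously differentiable on $\mathcal N_m$.

**Condition (A.2).** With probability tending to one, $\hat\theta_m\in\mathcal N_m$ for all $m$. Moreover, $\max_m|\hat\theta_m-\theta_{m0}|^2=O_p\{(p+\log M)/n\}$.

**Condition (A.3).** With $H_m(x)=\sup_{\theta\in\mathcal N_m}\|I_m(x,\theta)\|_{\rm op}$,
$$E\max_m\|P_nu_mu_m'\|_{\rm op}\le C,\qquad E\max_mP_nH_m\le C.$$

Condition (A.1) bounds the ratios between candidates but places no bound on $g$. Condition (A.2) is the usual uniform rate for the estimators, and (A.3) is a moment bound. Nothing is assumed about the Gram matrix of the candidates.

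**Theorem 1.** *Assume Conditions (A.1)–(A.3) and $\log M\le n$. Let $\hat w$ minimize $-\sum_i\log\hat f_w(X_i)+\operatorname{pen}(w)$ over $\mathcal W$, where the penalty may depend on the data and $\sup_w|\operatorname{pen}(w)|=O_p(p)$. Then*
$$\mathrm{KL}(\hat w)-L_n=O_p(\psi_n+p/n).$$
*In particular, $\hat w$ is asymptotically optimal if*
$$L_n/(\psi_n+p/n)\to\infty\quad\text{in probability}. \tag{3.3}$$

For comparison, we recall four of the conditions of Lin et al.

- Their (C.1) bounds all candidates above and below by positive constants on the support of $P$.
- Their (C.3) bounds $E\sup_w\sup_{\theta\in\aleph}\|\partial^2\log\sum_mw_mf_m(X,\theta_m)/\partial\theta\partial\theta'\|_{\rm op}$. Here $\aleph$ is a neighbourhood of the joint pseudo-true parameter, which we take to be a ball of fixed radius in the parameter space.
- Their (C.5) says that $\max_m(\|\hat K_m\|_{\rm op}+\|\hat J_m^{-1}\|_{\rm op})=O_p(1)$.
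- Their (C.9) says that $\max_m|\hat\theta_m-\theta_{m0}|^2=O_p(p/n)$. For fixed $p$ and $M$, this follows from their equation (3.3).

**Corollary 1.** *Under these four conditions and $p+\log M=o(n)$, Theorem 1 applies to the DMA weights. Furthermore, (1.1) implies (3.3).*

When $\xi_n$ is bounded, (1.1) itself gives $p+\log M=o(n)$. Corollary 1 therefore contains Theorems 1 and 2 of Lin et al. For fixed $p$ and $M$, it lowers the threshold from $n^{-(1-\delta)/2}$ to $n^{-1}$.

Theorem 1 also covers the unpenalized logarithmic score of Hall and Mitchell (2007). To go below $p/n$ we must use the form of the penalty, and this needs more smoothness. Let $|v|_m=\sup_{x\in\mathcal X}|u_m(x)'v|$.

**Condition (B.1).** For all $m$, $Pu_m=0$ and the eigenvalues of $J_m$ and $K_m$ lie in $[1/C,C]$. On $\mathcal X$, $|u_m|^2\le Cp$ and $H_m\le C$. With probability tending to one, every $\hat\theta_m$ solves its likelihood equation.

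**Condition (B.2).** $\|I_m(x,\theta)-I_m(x)\|_{\rm op}\le C|\theta-\theta_{m0}|_m$ for all $m$, $x\in\mathcal X$ and $\theta\in\mathcal N_m$.

**Condition (B.3).** Each set $\{u_m(x):x\in\mathcal X\}$ can be covered by $n^C$ Euclidean balls of radius one.

For bounded $p$, Condition (B.1) implies (B.3), and (B.1) with bounded third derivatives implies (B.2). Section 4 verifies the conditions for exponential families of growing dimension.

**Theorem 2.** *Assume Conditions (A.1), (A.2) and (B.1)–(B.3). Suppose that $M\le n^C$ and $\gamma_n=p(\log n/n)^{1/2}\to0$. Then*
$$\mathrm{KL}(\tilde w)-L_n=O_p\Big(\psi_n+\gamma_n\min\big\{(\psi_nL_n)^{1/2},\ p^{1/2}/n\big\}\Big).$$
*Consequently, $\tilde w$ is asymptotically optimal whenever $L_n/\psi_n\to\infty$ in probability. In particular, it is asymptotically optimal whenever $nL_n/M\to\infty$ in probability.*

Theorem 2 makes no assumption on $\xi_n$, and the oracle loss may be far below the estimation error $p/n$ of the largest candidate. If also $p^3\log n=O(n)$, the excess loss is $O_p(\psi_n)$ whatever the size of $L_n$. In that case, fitting the candidates on the same sample does not affect the aggregation rate.

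### 3.3 Sharpness

**Theorem 3.** *(i) Fix $A>0$. For all large $n$ and $2\le M\le n^{1/2}$, there are $M$ fully specified densities on $[0,1]$, with values in $[1/2,3/2]$, that have the following property. For every data-dependent $\bar w\in\mathcal W$, there is a density $g$ such that $L_n=AM/n$ and*
$$\Pr\{\mathrm{KL}(\bar w)/L_n\ge1+1/(768A)\}\ge1/7.$$

*(ii) Fix $A\ge0$, and let $p\to\infty$ with $p^2\log n=o(n)$. There are problems with $M=3$, satisfying (A.1)–(A.3) and (B.1)–(B.3), in which*
$$\frac{nL_n}{p}\to A+\frac1{16},\qquad \frac{n\,\mathrm{KL}(\hat w^{\rm DMA})}{p}\to A+\frac18,\qquad \frac{\mathrm{KL}(\tilde w)}{L_n}\to1$$
*in probability.*

Part (i) is a ratio form of the familiar lower bound for convex aggregation; compare Dalalyan and Sebbar (2017). It shows that the threshold of Theorem 2 cannot be improved for $M\le n^{1/2}$. Part (ii) shows that the term $p/n$ in Theorem 1 is necessary for DMA. With $A=0$, the DMA loss is asymptotically twice the loss of the corrected criterion.

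## 4. Examples

**Proposition 1.** *Let*
$$f_m(x,\theta)=F_m(x)\exp\{(\theta-\theta_{m0})'T_m(x)-\Psi_m(\theta)\},\qquad\theta\in\mathbb R^{p_m},$$
*be exponential families with the same support $\mathcal X$ as $g$. Suppose that $F_m/g\in[1/C,C]$, that $|T_m|^2\le Cp$, that the eigenvalues of $\operatorname{Cov}_P(T_m)$ lie in $[1/C,C]$, and that $T_m(\mathcal X)$ can be covered by $n^C$ unit balls. If $M\le n^C$ and $\gamma_n\to0$, then (A.1)–(A.3) and (B.1)–(B.3) hold.*

The families may be misspecified and need not be nested. The covering requirement holds for step functions on at most $n$ cells and for the trigonometric basis on an interval.

The condition on the random quantity $L_n$ can be checked through a deterministic risk. Let $g_b$ be $g$ truncated to the interval $[b,Bb]$, and put
$$\tilde f_m=F_m(1+u_m'J_m^{-1}P_nu_m),\qquad R_n=\min_{w\in\mathcal W}E\|(\tilde f_w-g_b)/b\|^2.$$

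**Corollary 2.** *Under the assumptions of Theorem 2 with $M\le n^{1/2}$,*
$$R_n\le CL_n+O_p(M/n),\qquad nR_n\ge c\,(\min_mp_m)^2/(pM).$$
*In particular, $\tilde w$ is asymptotically optimal if $nR_n/M\to\infty$.*

**Example 1 (correct candidates).** Under the assumptions of Theorem 2, suppose that every $p_m$ is of order $p$ and $M^2=o(p)$. Then Corollary 2 gives optimality. This includes the case in which all candidates contain $g$, so that $\xi_n=0$.

**Example 2 (histograms).** Let $g$ be a fixed, positive, nonconstant and continuously differentiable density on $[0,1]$. Let candidate $m$ be the histogram with $2^m$ equal bins, where $2^M\asymp n^{1/2}/\log n$. Proposition 1 applies, with $T_m$ the Haar functions of levels below $m$. Here $\tilde f_m$ is the histogram itself, and $R_n$ has the order of the smallest mean integrated squared error.

Averaging multiplies the empirical Haar coefficients of level $j$ by $\sum_{m>j}w_m$. Their variances sum to at least $c2^j/n$. For large $j$, the squares of their means sum to at least $c4^{-j}$. Hence $R_n\ge c\min(2^j/n,4^{-j})$, and the choice $2^j\asymp n^{1/3}$ gives $R_n\ge cn^{-2/3}$. Since $M=O(\log n)$, the weights $\tilde w$ are asymptotically optimal. In contrast, $\xi_n=O(n^{-1}\log^2n)$, so (1.1) fails.

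## 5. Conclusion

For candidates with bounded ratios and $M\le n^{1/2}$, we have identified the oracle loss needed for asymptotic optimality. The threshold is $(M+p)/n$ for DMA. Under additional smoothness and $p^2\log n=o(n)$, it is $M/n$ for the corrected criterion, and this is the best possible for any method.

Our results do not cover unbounded ratios between candidates, kernel estimators, or the removal of the term $p/n$ when $p^2\log n$ is not $o(n)$. These cases remain to be studied.

## Supplementary Material

### S1. Preliminaries

Divide $g$ and all candidates by $b$, and multiply the dominating measure by $b$. The losses and the minimizers of the criteria do not change. We may therefore assume that $1\le F_m,\hat f_m\le B$ on $\mathcal X$, working on the event in (A.2).

Put $r=M/n$, $\delta_m=\hat\theta_m-\theta_{m0}$ and $Z(w)=(P_n-P)\log F_w$. Let $w^\circ$ minimize $\mathrm{KL}(w)$. Every $O_p$ factor below is uniform in the weight vectors and model indices involved.

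Along a segment from $w^\circ$ in direction $a=w-w^\circ$, the loss has a nonnegative initial derivative and second derivative at least $\|\hat f_a\|^2/B^2$. Therefore
$$\|\hat f_{w-w^\circ}\|^2\le2B^2\{\mathrm{KL}(w)-L_n\}. \tag{S.1}$$

We use three standard tools.

*Nets.* The unit ball of any norm on $\mathbb R^d$ contains a set of at most $5^d$ points with the following property. The supremum of a linear functional over the ball is at most twice its largest absolute value on the set.

*Bernstein's inequality* (Tropp, 2012, for matrices). Consider i.i.d. centred matrices $Y_i$ with at most $d$ rows and columns. Suppose that $\|Y_i\|_{\rm op}\le R$, and that $\|EY_iY_i'\|_{\rm op}$ and $\|EY_i'Y_i\|_{\rm op}$ are at most $\sigma^2$. Then, except with probability $2de^{-t}$,
$$\Big\|n^{-1}\sum_iY_i\Big\|_{\rm op}\le C\{\sigma(t/n)^{1/2}+Rt/n\}.$$
We call $t$ the *level*.

*Canonical U-statistics* (Giné, Latała and Zinn, 2000; Houdré and Reynaud-Bouret, 2003). Let $k(x,y)$ be bounded and centred in each argument. Regard it as an operator on $L^2(P)$, and let $\beta(k)$ be the supremum of the $L^2(P)$ norms of its sections $k(x,\cdot)$ and $k(\cdot,y)$. Except with probability $Ce^{-t}$,
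$$\Big|\sum_{i\ne j}k(X_i,X_j)\Big|\le C\{n\|k\|_{\rm HS}t^{1/2}+n\|k\|_{\rm op}t+n^{1/2}\beta(k)t^{3/2}+\|k\|_\infty t^2\}. \tag{S.2}$$
The nonsymmetric case follows by symmetrizing $k$.

The next lemma removes the dependence of denominators on $w$. Let $\rho=1-1/B$. For a word $\nu=(\nu_1,\dots,\nu_s)\in\{1,\dots,M\}^s$ of length $|\nu|=s\ge0$, put
$$\tau_\nu=\prod_{j=1}^s\frac{B-F_{\nu_j}}{B-1}\in[0,1].$$

**Lemma 1.** *Let $\Lambda$ be a linear map from bounded measurable functions to a normed space, continuous under uniform convergence. For $j\in\{0,1,2\}$,*
$$\sup_{w\in\mathcal W}\|\Lambda(F_w^{-j})\|\le\sum_{s\ge0}(s+1)\rho^s\max_{|\nu|=s}\|\Lambda(\tau_\nu)\|.$$

*Proof.* The case $j=0$ is the empty word. With $\tau_w=(B-F_w)/(B-1)$,
$$F_w^{-1}=(1-\rho)\sum_s\rho^s\tau_w^s,\qquad F_w^{-2}=(1-\rho)^2\sum_s(s+1)\rho^s\tau_w^s.$$
Both series converge uniformly, and $\tau_w^s$ is a convex combination of the $\tau_\nu$ with $|\nu|=s$. ∎

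We apply tail bounds to the word $\nu$ at level $t(1+|\nu|)$. This permits a union bound over all words, because
$$\sum_{s\ge0}M^se^{-t(1+s)}\le2e^{-t}\quad\text{for }t\ge\log(2M). \tag{S.3}$$
By Lemma 1, the resulting polynomial factors in $1+|\nu|$ cost only a constant.

**Lemma 2.** *Under (A.1), uniformly in $w,w'\in\mathcal W$,*
$$|Z(w)-Z(w')|\le O_p(1)\min\{r^{1/2}\|F_{w-w'}\|+r,\ (\log M/n)^{1/2}\}.$$

*Proof.* With $a=w-w'$,
$$Z(w)-Z(w')=\int_0^1(P_n-P)(F_a/F_{w'+va})\,dv.$$
Take a net of the unit ball of the norm $\|F_a\|+r^{1/2}|a|_1$. For $a$ in this ball, $F_a\tau_\nu$ has variance at most one and is bounded by $Br^{-1/2}$. Bernstein's inequality at level $t_0M(1+|\nu|)$, with $t_0\ge2$, gives
$$|(P_n-P)F_a\tau_\nu|\le Ct_0(1+|\nu|)r^{1/2}.$$
By (S.3), this holds for all words and net points except with probability $4\cdot5^Me^{-t_0M}$. That probability is small for large $t_0$, uniformly in $M$. Lemma 1 and $|a|_1\le2$ give the first bound.

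For the second bound, apply Hoeffding's inequality to each $F_m\tau_\nu$ at level $t_0(1+|\nu|)\log M$. Then use Lemma 1 and $|a|_1\le2$ again. ∎

### S2. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $q=p+\log M$, $s_m=\log(\hat f_m/F_m)$, $z_m=u_m'\delta_m$ and $\zeta_m=z_m^2+H_m|\delta_m|^2$.

We have $|s_m|\le\log B$ and $|s_m-z_m|\le H_m|\delta_m|^2/2$. Considering whether or not $|s_m-z_m|\le|s_m|/2$, we obtain $s_m^2\le C\zeta_m$. It follows that
$$(\hat f_m-F_m)^2\le C\zeta_m,\qquad|\hat f_m-F_m-F_mz_m|\le C\zeta_m.$$
Expanding the logarithm and using Jensen's inequality gives
$$\Big|\log\hat f_w-\log F_w-\sum_m\pi_mz_m\Big|\le C\sum_mw_m\zeta_m.$$
Condition (A.3) also bounds $\|K_m\|_{\rm op}$ and $PH_m$, by Jensen's inequality. With (A.2), this gives $\max_m(P_n+P)\zeta_m=O_p(q/n)$. In particular,
$$\max_m\|\hat f_m-F_m\|=O_p\{(q/n)^{1/2}\}. \tag{S.4}$$

Next we bound the linear term. Let $\varsigma_i$ be independent random signs and $v$ a unit vector. Given the data, $n^{-1}\sum_i\varsigma_i(F_m\tau_\nu v'u_m)(X_i)$ is sub-Gaussian with variance proxy $B^2\|P_nu_mu_m'\|_{\rm op}/n$. Symmetrization, a net for $v$ and (A.3) give
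$$E\max_{m,\,|\nu|=s}|(P_n-P)F_m\tau_\nu u_m|\le C\{\log(2\cdot5^pM^{s+1})/n\}^{1/2}\le C\{q(1+s)/n\}^{1/2}.$$
By Lemma 1, $\max_m\sup_w|(P_n-P)(F_mu_m/F_w)|=O_p\{(q/n)^{1/2}\}$. Combining this with (A.2) and the expansion above,
$$\sup_w|(P_n-P)\log\hat f_w-Z(w)|=O_p(q/n).$$

Let $\Delta=\mathrm{KL}(\hat w)-L_n$. The criterion at $\hat w$ is no larger than at $w^\circ$, so
$$\Delta\le Z(\hat w)-Z(w^\circ)+O_p(q/n).$$
By (S.1) and (S.4), $\|F_{\hat w-w^\circ}\|\le C\Delta^{1/2}+O_p\{(q/n)^{1/2}\}$. The first bound of Lemma 2 now gives
$$\Delta\le O_p(1)\{(r\Delta)^{1/2}+r+q/n\},$$
and hence $\Delta=O_p(r+q/n)$. The second bound gives $\Delta=O_p\{(\log M/n)^{1/2}+q/n\}$. Since $\log M/n\le\psi_n$, the theorem follows. ∎

*Proof of Corollary 1.* Let $\mathcal N_m$ be the ball about $\theta_{m0}$ with the same radius as $\aleph$. Conditions (C.1) and (C.9) give (A.1) and (A.2).

Let $H(x)$ be the supremum in (C.3). Taking $w$ to be a vertex shows that $H_m\le H$. Now take weights $1/2$ on $m$ and on one other model. At the pseudo-true parameter, the $m$th diagonal block of the Hessian is
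$$\pi_mI_m+\pi_m(1-\pi_m)u_mu_m',$$
and $\pi_m(1-\pi_m)\ge c$ by (C.1). Hence $|u_m|^2\le CH$, and (A.3) follows. The DMA penalty is a convex combination of the traces $\operatorname{tr}(\hat J_m^{-1}\hat K_m)$, so it is $O_p(p)$ by (C.5).

Finally, (S.4) gives $|L_n-\xi_n|=O_p\{(q/n)^{1/2}\}$. Under (1.1), both $(q/n)^{1/2}$ and $(M+p)/n$ are $o(\xi_n)$. This proves (3.3). ∎

### S3. Expansion of the corrected criterion

In Sections S3 and S4, the assumptions of Theorem 2 are in force. Put $\ell=\log n$ and
$$\kappa=(p\ell/n)^{1/2},\qquad\varepsilon_m=\{(p_m+\ell)/n\}^{1/2},\qquad\tilde\delta_m=J_m^{-1}P_nu_m,\qquad D(w)=\sum_mw_mp_m.$$
Then $\varepsilon_m\le C\kappa$ and $p^{1/2}\kappa=\gamma_n$. Since $\gamma_n\to0$, we also have $\kappa\ell\to0$ and $n^{1/2}\kappa\max_m\varepsilon_m\to0$.

**Lemma 3.** *With probability at least $1-n^{-2}$, the following bounds hold for all $m,l,w$, all $j\in\{0,1,2\}$ and all $\chi\in\{1,F_m,F_mF_l\}$:*

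*(a) $|(P_n-P)(\chi u_m/F_w^j)|\le C\varepsilon_m$;*

*(b) $\|(P_n-P)(\chi u_mu_l'/F_w^j)\|_{\rm op}+\|(P_n-P)(\chi I_m/F_w^j)\|_{\rm op}\le C\kappa$;*

*(c) $|\tilde\delta_m|_m\le C\kappa$.*

*Proof.* Let $t_0$ be a large constant.

(a) For a unit vector $v$, the function $\chi\tau_\nu v'u_m$ has variance at most $C$ and is bounded by $Cp^{1/2}$. Apply Bernstein's inequality at level $t_0(p_m+\ell)(1+|\nu|)$ over a net for $v$. The bound is $C(1+|\nu|)(\varepsilon_m+p^{1/2}\varepsilon_m^2)\le C(1+|\nu|)\varepsilon_m$.

(b) The centred versions of $\chi\tau_\nu u_mu_l'$ and $\chi\tau_\nu I_m$ satisfy Bernstein's inequality with $R,\sigma^2\le Cp$. Level $t_0\ell(1+|\nu|)$ gives the bound $C(1+|\nu|)\kappa$.

In both cases (S.3), $M\le n^C$ and Lemma 1 finish the argument.

(c) Let $y$ be a centre of the covering in (B.3). We may assume that $|y|^2\le Cp$. Then $y'J_m^{-1}u_m(X)$ is centred, has variance at most $Cp$, and is bounded by $Cp$. Level $t_0\ell$ gives $|y'\tilde\delta_m|\le C\kappa$ for all centres. Every $u_m(x)$ is within distance one of a centre, and $|\tilde\delta_m|\le C\varepsilon_m$ by (a). ∎

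This proof does not use the estimators $\hat\theta_m$. Part (b), together with $|u_m|^2\le Cp$ and $H_m\le C$, shows that (A.3) holds.

Define the kernels
$$\phi_m(x,y)=F_m(x)u_m(x)'J_m^{-1}u_m(y),$$
so that $\tilde f_m=F_m+n^{-1}\sum_j\phi_m(\cdot,X_j)$. For a kernel $k$ that is centred in its second argument, put
$$\mathcal U(k)=n^{-2}\sum_{i\ne j}\{k(X_i,X_j)-Pk(\cdot,X_j)\}.$$
Let $U(w)=\mathcal U(\phi_w/F_w)$. Whenever a function multiplies or divides a kernel, it is evaluated at the first argument.

**Lemma 4.** *With probability tending to one, $\max_m\|\hat f_m-\tilde f_m\|\le n^{-1/2}$ and, uniformly in $w$,*
$$\mathrm{KL}(w)-n^{-1}C^{\rm cor}(w)=P\log g+Z(w)+U(w)+O\Big(\frac{\kappa D(w)+1}{n}\Big). \tag{S.5}$$

*Proof. Step 1: the estimators.* By (A.2) and (B.1), $\max_m|\delta_m|_m=O_p(\gamma_n)=o_p(1)$. The likelihood equation reads $\bar J_m\delta_m=P_nu_m$, where
$$\bar J_m=-\int_0^1P_nI_m(\cdot,\theta_{m0}+v\delta_m)\,dv.$$
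By Lemma 3(b) and (B.2), $\|\bar J_m-J_m\|_{\rm op}\le C(\kappa+|\delta_m|_m)$. Hence, with probability tending to one,
$$|\delta_m|\le C\varepsilon_m,\qquad|\delta_m-\tilde\delta_m|\le C(\kappa+|\delta_m|_m)\varepsilon_m.$$
Lemma 3(c) then gives $|\delta_m|_m\le C\kappa+C\gamma_n(\kappa+|\delta_m|_m)$. Since $\gamma_n\to0$, we conclude that
$$|\delta_m|_m\le C\kappa,\qquad|\delta_m-\tilde\delta_m|\le C\kappa\varepsilon_m,\qquad\|\hat J_m-J_m\|_{\rm op}\le C\kappa. \tag{S.6}$$

*Step 2: the log-likelihood.* Let $z_m=u_m'\delta_m$, and now put $\zeta_m=z_m^2+\varepsilon_m^2$. Then $|z_m|\le C\kappa$ and $(P_n+P)\zeta_m\le C\varepsilon_m^2$. By (B.2) and (S.6),
$$\log(\hat f_m/F_m)=z_m+\tfrac12\delta_m'I_m\delta_m+O(\kappa\varepsilon_m^2)$$
uniformly on $\mathcal X$. Exponentiating,
$$\hat f_m/F_m-1=z_m+\tfrac12(z_m^2+\delta_m'I_m\delta_m)+O(\kappa\zeta_m). \tag{S.7}$$
Since $\|\zeta_m\|\le C\kappa\varepsilon_m$, this and (S.6) give $\|\hat f_m-\tilde f_m\|\le C\kappa\varepsilon_m=o(n^{-1/2})$.

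Let $y=\hat f_w/F_w-1=\sum_m\pi_m(\hat f_m/F_m-1)$. We have $|y|\le C\kappa$, $y^2\le C\sum_mw_m\zeta_m$ and $y=\sum_m\pi_mz_m+O(\sum_mw_m\zeta_m)$. Expanding $\log(1+y)$ yields
$$\log\frac{\hat f_w}{F_w}=\sum_m\pi_mz_m+\frac12\sum_m\pi_m(z_m^2+\delta_m'I_m\delta_m)-\frac12\Big(\sum_m\pi_mz_m\Big)^2+O\Big(\kappa\sum_mw_m\zeta_m\Big).$$

Apply $P_n-P$ to this identity. By Lemma 3(b), the two quadratic terms contribute $O(\kappa\sum_mw_m\varepsilon_m^2)$. So does the remainder. By Lemma 3(a) and (S.6), so does the replacement of $\delta_m$ by $\tilde\delta_m$ in the linear term. Moreover,
$$\kappa\sum_mw_m\varepsilon_m^2=\{\kappa D(w)+\kappa\ell\}/n,\qquad\kappa\ell\to0.$$

The remaining linear term is a double sum over the sample. Separating its diagonal gives
$$\sum_mw_m\tilde\delta_m'(P_n-P)\frac{F_mu_m}{F_w}=U(w)+\frac1nP_n\sum_m\pi_mh_m-\frac1n\sum_mw_m\tilde\delta_m'P\frac{F_mu_m}{F_w}.$$
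The last term is $O(1/n)$, since $|P(F_mu_m/F_w)|\le B\|K_m\|_{\rm op}^{1/2}$. Therefore
$$(P_n-P)\log\hat f_w=Z(w)+U(w)+\frac1nP_n\sum_m\pi_mh_m+O\Big(\frac{\kappa D(w)+1}n\Big). \tag{S.8}$$

*Step 3: the penalty.* Write $C^{\rm cor}(w)=-nP_n\log\hat f_w+\operatorname{pen}^{\rm cor}(w)$, where
$$\operatorname{pen}^{\rm cor}(w)=-nP_n\log\sum_m\hat\pi_me^{-\hat h_m/n}.$$
We have $|u_m(x,\hat\theta_m)-u_m(x)|\le C\varepsilon_m$. With (S.6) and (S.7), this gives
$$0\le\hat h_m\le Cp,\qquad|\hat h_m-h_m|\le C\kappa(|u_m|^2+1),\qquad\hat\pi_m=\pi_m\{1+O(\kappa)\}. \tag{S.9}$$
Thus $\operatorname{pen}^{\rm cor}(w)=P_n\sum_m\hat\pi_m\hat h_m+O(p^2/n)$. Since $P_n|u_m|^2\le Cp_m$ and $p^2/n\to0$,
$$\operatorname{pen}^{\rm cor}(w)=P_n\sum_m\pi_mh_m+O\{\kappa D(w)+1\}. \tag{S.10}$$
Subtracting $n^{-1}$ times (S.10) from (S.8) proves (S.5). ∎

### S4. Proofs of Theorem 2 and Corollary 2

Suppose first that $M>n^{1/2}$. Then $p/n=O(\psi_n)$. Condition (A.3) holds, and $0\le\operatorname{pen}^{\rm cor}\le Cp$ with probability tending to one by (S.9). Theorem 2 therefore follows from Theorem 1. For the rest of this section, assume that $M\le n^{1/2}$. Then $r\asymp\psi_n$, and $pr\le1$ for large $n$.

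Let $F_0$ be $g$ truncated to $[1,B]$. Add it to the list of candidates as index $0$, with $\hat f_0=\tilde f_0=F_0$ and $\phi_0=0$. Weight vectors have zeroth coordinate zero, and $e_0$ denotes the zeroth unit vector. On $\mathbb R^{M+1}$, define the norm
$$N(a)=\|F_a\|+n^{-1/2}\|\phi_a\|_{\rm HS}+r^{1/2}|a|_1.$$

**Lemma 5.** *Uniformly in $w,w'\in\mathcal W$ and $a\in\mathbb R^{M+1}$:*

*(a) $|U(w)-U(w')|\le O_p(r^{1/2})N(w-w')$;*

*(b) $N(a)\le C\|\hat f_a\|+O_p(r^{1/2})|a|_1$;*

*(c) $\|\hat f_w-F_0\|^2\le16B^2\,\mathrm{KL}(w)$;*

*(d) $D(w)\le C(pM)^{1/2}\|\phi_w\|_{\rm HS}$.*

*Proof.* Condition (B.1) gives $\|\phi_m\|_{\rm op}\le C$, $\beta(\phi_m)\le Cp^{1/2}$ and $\|\phi_m\|_\infty\le Cp$. Call a kernel $k$ *admissible* if
$$\|k\|_{\rm HS}\le Cn^{1/2},\qquad\|k\|_{\rm op}\le Cr^{-1/2},\qquad\beta(k)\le C(p/r)^{1/2},\qquad\|k\|_\infty\le Cpr^{-1/2}.$$
Centring the first argument preserves these bounds up to constants. For an admissible $k$ that is centred in its second argument, (S.2) at level $Mt$, with $t\ge1$, gives
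$$|\mathcal U(k)|\le Ct^2r^{1/2}\{1+(pr)^{1/2}+pr\}\le Ct^2r^{1/2}, \tag{S.11}$$
except with probability $Ce^{-Mt}$.

(a) With $a=w-w'$ and $w_v=w'+va$,
$$U(w)-U(w')=\int_0^1\mathcal U\Big(\frac{\phi_a}{F_{w_v}}-\frac{F_a\phi_{w_v}}{F_{w_v}^2}\Big)dv.$$
If $N(a)\le1$, then $|a|_1\le r^{-1/2}$, and the kernels $\tau_\nu\phi_a$ and $\tau_\nu F_a\phi_m$ are admissible. For the second kernel, use $\|F_a\|_\infty\le Br^{-1/2}$ and $\|F_a\phi_m\|_{\rm HS}\le Cp^{1/2}\|F_a\|$.

Apply (S.11) with $t=t_0(1+|\nu|)$ to all words, all $m$, and a net of the unit ball of $N$. By (S.3), the failure probability is at most $CM5^{M+1}e^{-t_0M}$. Linearity in $a$ and Lemma 1 prove (a).

(b) Put $\bar\phi_a=n^{-1}\sum_j\phi_a(\cdot,X_j)$ and $Q(a)=\|F_a\|^2+\|\phi_a\|_{\rm HS}^2/n$. Then
$$\|\tilde f_a\|^2-Q(a)=\sum_ma_m\Lambda_m(a),$$
where
$$\Lambda_m(a)=2\langle F_a,\bar\phi_m\rangle+\langle\bar\phi_a,\bar\phi_m\rangle-\langle\phi_a,\phi_m\rangle_{\rm HS}/n$$
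is linear in $a$. Fix $a$ with $N(a)\le1$, and work at level $t_0M$.

The term $\langle F_a,\bar\phi_m\rangle$ is a mean of centred i.i.d. variables with variance at most $C$ and bound $Cp^{1/2}$. By Bernstein's inequality, its absolute value is at most $Ct_0(r^{1/2}+p^{1/2}r)\le Ct_0r^{1/2}$.

Next, $\langle\bar\phi_a,\bar\phi_m\rangle=n^{-2}\sum_{i,j}k(X_i,X_j)$, where $k(y,y')=\langle\phi_a(\cdot,y),\phi_m(\cdot,y')\rangle$ is the kernel of the operator $\phi_a^*\phi_m$. It is centred in both arguments. It is also admissible, because
$$\|k\|_{\rm HS}\le C\|\phi_a\|_{\rm HS},\qquad\|k\|_{\rm op}\le C|a|_1,\qquad\beta(k)\le Cp^{1/2}|a|_1,\qquad\|k\|_\infty\le Cp|a|_1.$$
The off-diagonal part is therefore bounded by (S.11). The diagonal part has mean $\langle\phi_a,\phi_m\rangle_{\rm HS}/n$. By Hoeffding's inequality, it deviates from this mean by at most $Ct_0^{1/2}p/n\le Ct_0^{1/2}r^{1/2}$.

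A union bound over $m$ and a net gives $\max_m|\Lambda_m(a)|\le O_p(r^{1/2})N(a)$ for all $a$. Hence
$$N(a)^2\le3Q(a)+3r|a|_1^2\le3\|\tilde f_a\|^2+O_p(r^{1/2})N(a)|a|_1+3r|a|_1^2.$$
Solve this inequality for $N(a)$, and use $\|\hat f_a-\tilde f_a\|\le n^{-1/2}|a|_1$ from Lemma 4.

(c) Let $f\in[1,B]$. Where $g\le4B$, we have $(f-F_0)^2\le4B(\sqrt f-\sqrt g)^2$. Where $g>4B$, we have $g\le4(\sqrt f-\sqrt g)^2$ and $(f-F_0)^2\le B^2$. In both cases,
$$g(f-F_0)^2\le16B^2(\sqrt f-\sqrt g)^2.$$
Integrate, and bound the squared Hellinger distance by the KL distance.

(d) The operator $\phi_w$ has rank at most $pM$. Since $F_m\ge1$ and $h_m\ge0$, its trace satisfies
$$\operatorname{tr}\phi_w=\sum_mw_mP(F_mh_m)\ge\sum_mw_m\operatorname{tr}(J_m^{-1}K_m)\ge cD(w).$$
The trace of an operator of rank $d$ is at most $d^{1/2}$ times its Hilbert–Schmidt norm. ∎

Part (d) is what removes the dimension from the threshold. It shows that weight placed on large models must appear in the variance of the mixture, even if their estimation errors are negatively correlated.

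*Proof of Theorem 2.* Let $\Delta=\mathrm{KL}(\tilde w)-L_n$ and $a=\tilde w-w^\circ$. Since $C^{\rm cor}(\tilde w)\le C^{\rm cor}(w^\circ)$, Lemmas 2, 4 and 5(a) give
$$\Delta\le O_p(1)\big[r^{1/2}N(a)+r+\kappa\{D(\tilde w)+D(w^\circ)\}/n\big].$$
By (S.1) and Lemma 5(b), $N(a)\le C\Delta^{1/2}+O_p(r^{1/2})$.

We bound the last term in two ways. First, $\kappa D(w)/n\le\kappa p/n=\gamma_np^{1/2}/n$. Second, parts (d), (b) and (c) of Lemma 5, in that order, give
$$\kappa D(w)/n\le C\gamma_nr^{1/2}N(w-e_0)\le C\gamma_nr^{1/2}\{\mathrm{KL}(w)^{1/2}+O_p(r^{1/2})\}.$$
Both $\mathrm{KL}(\tilde w)$ and $\mathrm{KL}(w^\circ)$ are at most $L_n+\Delta$. Consequently,
$$\Delta\le O_p(1)\big[(r\Delta)^{1/2}+r+\gamma_n\min\{(rL_n)^{1/2},\ p^{1/2}/n\}\big].$$
Solving for $\Delta$ proves the bound. Dividing by $L_n$ proves the optimality statement. ∎

*Proof of Corollary 2.* We have $R_n=\min_wQ(w-e_0)\le N(w^\circ-e_0)^2$. Lemma 5(b) and (c) give the first inequality. Since $Q(w-e_0)\ge\|\phi_w\|_{\rm HS}^2/n$, Lemma 5(d) gives the second. If $nR_n/M\to\infty$, the first inequality shows that $nL_n/M\to\infty$ in probability. ∎

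### S5. Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* The first-order condition at $\theta_{m0}$ gives $u_m=T_m-PT_m$. Also, $-I_m(x,\theta)$ is the covariance matrix of $T_m$ under $f_m(\cdot,\theta)$. Take $\mathcal N_m=\{\theta:|\theta-\theta_{m0}|_m\le1\}$. With $v=\theta-\theta_{m0}$,
$$\frac{f_m(\cdot,\theta)}{F_m}=\frac{e^{v'u_m}}{\int F_me^{v'u_m}}\in\big[e^{-2|v|_m},\,e^{2|v|_m}\big].$$

A variance is the minimum, over all centrings, of a second moment. Hence, if the ratio of two densities lies in $[1/c_1,c_1]$, their covariance matrices agree within the factor $c_1$ in the semidefinite order. This proves (A.1) with $b$ a multiple of $g$, the deterministic part of (B.1), and (B.2). Condition (B.3) is assumed, and (A.3) follows from Lemma 3.

Bernstein's inequality over a net, at level $t_0(p+\log M)$, gives
$$\max_m|P_nu_m|=O_p[\{(p+\log M)/n\}^{1/2}]=o_p(p^{-1/2}).$$
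The average log-likelihood is concave. Its Hessian has all eigenvalues at most $-c$ on $\mathcal N_m$, and $\mathcal N_m$ contains a ball of radius $cp^{-1/2}$ about $\theta_{m0}$. With probability tending to one, each likelihood therefore has an interior maximum within distance $C|P_nu_m|$ of $\theta_{m0}$. This proves (A.2) and the rest of (B.1). ∎

*Proof of Theorem 3(i).* Let $V_1,\dots,V_M$ be the Rademacher functions on $[0,1]$. Take $F_m=1+V_m/2$ for $m<M$, and $F_M=1$. For $\sigma\in\{0,1\}^{M-1}$, let $w^\sigma_m=\sigma_mn^{-1/2}$ for $m<M$, with the remaining weight on $F_M$. Put
$$g_\sigma=F_{w^\sigma}(1+\epsilon V_M),$$
where $\epsilon\in(0,1)$ solves $\int(1+\epsilon V_M)\log(1+\epsilon V_M)=AM/n$. This is possible for large $n$.

By independence of the $V_m$, the loss under $g_\sigma$ is
$$\mathrm{KL}(w)=\frac{AM}n+\int F_{w^\sigma}\log\frac{F_{w^\sigma}}{F_w}\ge\frac{AM}n+\frac1{12}\sum_{m<M}(w_m-w_m^\sigma)^2.$$
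Here we used $\int f\log(f/f')\ge\frac13\int(f-f')^2$ for densities bounded by $3/2$. In particular, $L_n=AM/n$.

If $\sigma$ and $\sigma'$ differ in one coordinate, the KL distance from $g_\sigma$ to $g_{\sigma'}$ is at most $1/(2n)$. By Pinsker's inequality, the laws of the two samples are within total variation distance $1/2$.

Following Assouad's method, set $\bar\sigma_m=1\{\bar w_m>n^{-1/2}/2\}$, and let $d$ be the Hamming distance from $\bar\sigma$ to $\sigma$. Averaged over $\sigma$, each coordinate is wrong with probability at least $1/4$. Thus $Ed\ge(M-1)/4$ for some $\sigma$. Since $d\le M-1$, it follows that $\Pr\{d\ge(M-1)/8\}\ge1/7$. On this event,
$$\mathrm{KL}(\bar w)-L_n\ge\frac d{48n}\ge\frac M{768n}.\qquad∎$$

*Proof of Theorem 3(ii).* First let $A=0$ and $g=1$ on $[0,1]$. We use the original, unnormalized densities. Split the interval into halves $S_1$ and $S_2$, and split each half into $p+1$ equal cells. Define
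$$F_1=F_2=\tfrac32\,1_{S_1}+\tfrac12\,1_{S_2},\qquad F_3=\tfrac12\,1_{S_1}+\tfrac32\,1_{S_2}.$$
For $m=1,2$, let the $p$ coordinates of $T_m$ form an orthonormal basis of the step functions on the cells of $S_m$ that integrate to zero, extended by zero outside $S_m$. Let $f_m(\cdot,\theta)\propto F_m\exp(\theta'T_m)$. The third candidate is the fixed density $F_3$.

For $m=1,2$, we have $\theta_{m0}=0$, $u_m=T_m$ and $|T_m|^2=2p\,1_{S_m}$. The matrix $K_m$ is the identity, and $J_m=\alpha_mK_m$ with $\alpha_1=3/2$ and $\alpha_2=1/2$. Proposition 1 applies. Furthermore,
$$\tilde f_m=F_m+T_m'P_nT_m,\qquad F_mh_m=2p\,1_{S_m}.$$

*The loss.* Put $\lambda=w_1+w_2-w_3$. Then $F_w=1\pm\lambda/2$ on the two halves. By orthogonality,
$$\|\tilde f_w-1\|^2=\lambda^2/4+w_1^2|P_nT_1|^2+w_2^2|P_nT_2|^2.$$
The variable $n|P_nT_m|^2$ has mean $p$ and variance at most $2p+2p^2/n$, so it equals $p\{1+o_p(1)\}$.

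For a constant $t$, let $\mathcal W_t=\{w:|\lambda|\le t(p/n)^{1/2}\}$. On this set, $\sup_x|\hat f_w-1|=o_p(1)$ by (S.7), so $\mathrm{KL}(w)=\{1/2+o_p(1)\}\|\hat f_w-1\|^2$. By Lemma 4, uniformly on $\mathcal W_t$,
$$\frac np\mathrm{KL}(w)=\frac{n\lambda^2}{8p}+\frac{w_1^2+w_2^2}2+o_p(1). \tag{S.12}$$

In particular, $L_n=O_p(p/n)$. By (S.9) the DMA penalty is $O_p(p)$, so Theorem 1 gives $\mathrm{KL}(\hat w^{\rm DMA})=O_p(p/n)$. Lemma 5(c) and (S.4) then show that $w^\circ$ and $\hat w^{\rm DMA}$ lie in $\mathcal W_t$ with probability arbitrarily close to one when $t$ is large. On $\mathcal W_t$, we have $w_1+w_2=1/2+o(1)$. Minimizing (S.12) gives $nL_n/p\to1/16$, attained in the limit at $(1/4,1/4,1/2)$.

*The DMA criterion.* On $\mathcal W_t$, $P_n\hat\pi_m=w_m+o_p(1)$. Also, $P_n\hat h_m=p/\alpha_m+o_p(p)$ for $m=1,2$. Therefore the DMA penalty is
$$p(2w_1/3+2w_2)+o_p(p),$$
whereas (S.10) gives $\operatorname{pen}^{\rm cor}(w)=p(w_1+w_2)+o_p(p)$.

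For $w,w'\in\mathcal W_t$, we have $N(w-w')=O\{(p/n)^{1/2}\}$. Since $r=3/n$, Lemmas 2, 4 and 5(a) show that $C^{\rm cor}(w)-n\,\mathrm{KL}(w)$ is constant on $\mathcal W_t$ up to $o_p(p)$. Hence, up to a term that does not depend on $w$,
$$\frac{C^{\rm DMA}(w)}p=\frac{n\lambda^2}{8p}+\frac{w_1^2+w_2^2}2-\frac{w_1}3+w_2+o_p(1).$$

Along the segment $w_1+w_2=1/2$, the sum of the terms in $w_1,w_2$ has derivative $w_1-w_2-4/3<0$ with respect to $w_1$. Its unique minimum is at $w_1=1/2$. Comparison with the point $(1/2,0,1/2)$ shows that $\hat w^{\rm DMA}$ converges to that point and that its value of $n\lambda^2/p$ tends to zero, both in probability. By (S.12), $n\,\mathrm{KL}(\hat w^{\rm DMA})/p\to1/8$.

*General $A$.* Replace $g$ by $1+\epsilon V$, where $V$ equals $1$ on the left half and $-1$ on the right half of every cell. Choose $\epsilon$ so that $\int g\log g=Ap/n$. All candidates are constant on cells, and the law of the cell labels is unchanged. The criteria therefore have the same distribution as before, while every $\mathrm{KL}(w)$ increases by exactly $Ap/n$. Proposition 1 still applies. Finally, $nL_n/M\to\infty$ in probability, so Theorem 2 gives $\mathrm{KL}(\tilde w)/L_n\to1$. ∎
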